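# A Short Analysis of the Greedy Algorithm for Meet-in-the-Middle Service Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the meet-in-the-middle $k$-center problem, a planner opens $k$ facilities and any number of sites at which clients meet agents sent from those facilities. The objective is the largest travel cost paid by a client or an agent. Worrell, Lamperski, and Maillart proved that a greedy algorithm has approximation ratio 3 when the agent and client costs are related metrics, and ratio 2 when they are the same metric. Their central lemma is proved in seventeen cases. We give a short, self-contained proof of the same theorem, for the same algorithm and under the same hypotheses. Allowing trips of length zero puts every way of serving a client into one form. Both ratios then come from choosing a meeting point on a single path with four legs, and only one case distinction remains.

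## 1 Introduction

A service can be delivered by sending an agent to the client, by having the client visit a facility, or by having the two meet somewhere else. Worrell, Lamperski, and Maillart [5] introduced the *meet-in-the-middle $k$-center problem* to locate facilities when all three options are available. Their main theorem [5, Theorem 4.1] bounds the approximation ratio of a farthest-first greedy algorithm. The obstacle is that the distances used by the algorithm can violate both symmetry and the triangle inequality, even when the travel costs are metrics.

The analysis in [5] keeps the three options apart. To compare two clients that share an optimal facility, it asks whether each client hosts the facility, hosts a meeting site, or travels, and if the client travels, where to.

**Three options versus one.** In this note we regard every service as a meeting. A home visit is a meeting at the client's location, and a visit to a facility is a meeting at the facility. Any two clients $i$ and $j$ served from a common facility $f$ are then joined by a path

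$$
i \;\overset{\text{client}}{\longrightarrow}\; a \;\overset{\text{agent}}{\longleftarrow}\; f \;\overset{\text{agent}}{\longrightarrow}\; b \;\overset{\text{client}}{\longleftarrow}\; j,
$$

whose vertices may coincide. Suppose that a facility is opened at $j$ instead of $f$. With equal metric costs, client $i$ can meet an agent at $f$, and each party covers two legs. With related metric costs, they can meet at $a$, and the agent covers three legs. (If $a=b$, the client covers two legs and reaches $j$.) These are the ratios 2 and 3.

### 1.1 Summary of contributions

**First principles.** In Section 3, we rewrite the algorithm's distances and the objective so that neither distinguishes the three options. Both identities hold simply because staying in place costs nothing.

**A short proof.** In Section 4, we prove the theorem of [5] in both regimes, for every initial facility and every way of breaking ties. The proof consists of one brief lemma about the path above and the pigeonhole principle. It invokes no outside result.

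## 2 Problem statement and related work

Subsections 2.1 and 2.2 recall the model and cost regimes of [5]. Subsection 2.3 explains what our proof owes to earlier work.

### 2.1 The meet-in-the-middle $k$-center problem

Identify the clients and their locations with $[n]:=\{1,\dots,n\}$, and let $1\le k\le n$. An agent pays $c_{ij}\ge 0$ to reach location $i$ from a facility at $j$. Client $i$ pays $w_{ij}\ge 0$ to reach location $j$. Throughout, $c_{ii}=w_{ii}=0$.

A solution consists of *facilities* $F\subseteq[n]$ with $|F|=k$ and *meet-in-the-middle sites* $M\subseteq[n]\setminus F$. The remaining clients $R=[n]\setminus(F\cup M)$ travel. The goal is to minimize

$$
\operatorname{cost}(F,M):=\max\Big\{\max_{m\in M}\min_{f\in F}c_{mf},\ \max_{i\in R}\min_{m\in F\cup M}w_{im}\Big\}, \tag{1}
$$

where an empty maximum is $0$. We write $\mathrm{OPT}$ for the optimal value.

### 2.2 Travel cost regimes

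As in [5], we call a cost matrix a *metric* if it is symmetric and satisfies the triangle inequality.

**Related metric costs.** Both $c$ and $w$ are metrics, and

$$
c_{aj}\le c_{ab}+w_{bj}\qquad\text{for all } a,b,j\in[n] \text{ with } a\ne b. \tag{2}
$$

For pairwise distinct indices, (2) is condition (5) of [5], whose two halves are equivalent by symmetry. For $j=a$ or $j=b$, it holds trivially. Thus every related metric instance of [5] satisfies (2). We do not assume that $c\le w$.

**Equal metric costs.** The matrix $c$ is a metric, and $w=c$.

### 2.3 Related work

**The meet-in-the-middle $k$-center problem.** The model, the algorithm, and the theorem are due to [5], which contains the only earlier proof that we know of. That proof has three stages:

- It shows that sites are located optimally for given facilities (Lemmas 3.1 and 3.2 there).
- It defines optimal clusters and bounds distances within a cluster (Lemma 4.1 there). By our count this takes seventeen terminal cases, two of which split again by regime.
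- It analyzes the greedy choices in two further cases.

The estimates in our Lemma 4.1 appear in Case 3.3 of [5, Appendix A.4], for two clients who both travel to meet-in-the-middle sites. Our contribution is the reformulation under which those estimates apply to every pair of clients with a common facility. The clusters and all the other cases then become unnecessary. From the first stage we need only an upper bound, which becomes immediate.

**The $k$-center problem.** Farthest-first selection and its analysis through $k+1$ well-separated points are due to Gonzalez [2]; see [4, Theorem 1] for a recent exposition. We use that argument, keeping track of the order of the points because our distances are asymmetric. Obtaining a ratio from a short path whose legs each cost at most $\mathrm{OPT}$ is a standard device for bottleneck problems; see Hochbaum and Shmoys [3].

**Bottleneck products.** The operation in (3) below is the $(\min,\max)$ matrix product. Up to reversing the order, it is the product used for bottleneck paths [1].

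## 3 First principles

We record two identities, neither of which needs a metric assumption.

**Minimum balancing costs.** The greedy algorithm measures distance by the *minimum balancing costs* of [5],

$$
d_{ij}:=\min\Big\{c_{ij},\ w_{ij},\ \min_{m\in[n]\setminus\{i,j\}}\max\{w_{im},c_{mj}\}\Big\},
$$

where an empty minimum is $+\infty$. The quantity $\max\{w_{im},c_{mj}\}$ equals $c_{ij}$ at $m=i$ and $w_{ij}$ at $m=j$. Hence

$$
d_{ij}=\min_{m\in[n]}\max\{w_{im},c_{mj}\}. \tag{3}
$$

To bound $d_{ij}$, we may therefore name any meeting point $m$, without checking whether it coincides with $i$ or $j$.

**The objective.** Extending the two inner maxima in (1) to $F\cup M$ and to $[n]$, respectively, adds only zero terms. Hence

$$
\operatorname{cost}(F,M)=\max\Big\{\max_{m\in F\cup M}\min_{f\in F}c_{mf},\ \max_{i\in [n]}\min_{m\in F\cup M}w_{im}\Big\}. \tag{4}
$$

In particular, *every* client $i$ has a meeting point $m\in F\cup M$ and a facility $f\in F$ such that $w_{im}$ and $c_{mf}$ are both at most $\operatorname{cost}(F,M)$.

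## 4 Greedy algorithm

Algorithm 1 states the greedy algorithm of [5] in terms of (3).

> **Algorithm 1** Greedy algorithm
>
> 1. Compute $d$, choose any $p_1\in[n]$, and set $F\leftarrow\{p_1\}$.
> 2. For $t=2,\dots,k$, choose $p_t\in\operatorname{argmax}_{i\notin F}\min_{f\in F}d_{if}$ and add it to $F$.
> 3. For each $i\notin F$, choose $f_i\in\operatorname{argmin}_{f\in F}d_{if}$ and $m_i\in\operatorname{argmin}_{m\in[n]}\max\{w_{im},c_{mf_i}\}$.
> 4. Return $F$ and $M=\{m_i: i\notin F\}\setminus F$.

Algorithm 2 of [5], including its site-location subroutine, is the version that breaks ties for $m_i$ in favor of $i$, then a location outside $\{i,f_i\}$, and lastly $f_i$. We allow ties to be broken arbitrarily.

**Computational complexity.** Computing $d$ takes $O(n^3)$ operations, and the other steps fit within this bound.

**Approximation guarantees.** The following is the main theorem of [5].

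**Theorem 4.1.** *Every output $(F,M)$ of Algorithm 1 satisfies $\operatorname{cost}(F,M)\le 3\,\mathrm{OPT}$ under related metric costs, and $\operatorname{cost}(F,M)\le 2\,\mathrm{OPT}$ under equal metric costs.*

The assumptions on the costs enter only through the next lemma, which concerns the path from Section 1.

**Lemma 4.1.** *Let $i,a,f,b,j\in[n]$, not necessarily distinct, and suppose that $w_{ia}$, $c_{af}$, $c_{bf}$, and $w_{jb}$ are all at most $\rho$. Then*

*(i) $d_{ij}\le 3\rho$ under related metric costs, and*

*(ii) $d_{ij}\le 2\rho$ under equal metric costs.*

*Proof.* (i) If $a=b$, then $d_{ij}\le w_{ij}\le w_{ia}+w_{bj}\le 2\rho$. Otherwise, (2) gives

$$
c_{aj}\le c_{ab}+w_{bj}\le c_{af}+c_{fb}+w_{bj}\le 3\rho,
$$

and we take $m=a$ in (3).

(ii) Since $w=c$, the triangle inequality gives $w_{if}\le 2\rho$ and $c_{fj}\le 2\rho$. Take $m=f$ in (3). $\square$

*Proof of Theorem 4.1.* If $k=n$, the cost is $0$. Otherwise, let

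$$
\delta:=\max_{i\notin F}\min_{f\in F}d_{if},
$$

and let $p_{k+1}\notin F$ attain the maximum. By (3) and Step 3, we have $w_{im_i}\le\delta$ and $c_{m_if_i}\le\delta$ for all $i\notin F$. Every $m_i$ lies in $F\cup M$, and every element of $M$ is some $m_i$. Thus $\operatorname{cost}(F,M)\le\delta$.

Apply (4) to an optimal solution. It gives each of $p_1,\dots,p_{k+1}$ a meeting point and one of the $k$ optimal facilities. Two of these clients, say $j=p_s$ and $i=p_t$ with $s<t$, receive the same facility $f$. Writing $a$ and $b$ for the meeting points of $i$ and $j$, we obtain the hypothesis of Lemma 4.1 with $\rho=\mathrm{OPT}$.

Finally, $p_t$ is at least as far from $\{p_1,\dots,p_{t-1}\}$ as $p_{k+1}$ is, by the greedy rule (or trivially, if $t=k+1$). Therefore

$$
\operatorname{cost}(F,M)\le\delta\le\min_{u<t}d_{p_{k+1}p_u}\le\min_{u<t}d_{p_tp_u}\le d_{ij},
$$

and Lemma 4.1 completes the proof. $\square$

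**Remark 4.1.** The same two meeting points give a sharper bound for proportional costs. Suppose that $c$ is a metric and $w=\lambda c$ with $\lambda\ge1$. In the setting of Lemma 4.1, the triangle inequality yields

$$
w_{if}\le(1+\lambda)\rho,\qquad c_{fj}\le(1+1/\lambda)\rho,\qquad c_{aj}\le(2+1/\lambda)\rho.
$$

Taking $m=f$ or $m=a$ in (3) shows that Algorithm 1 has ratio at most $\min\{1+\lambda,\,2+1/\lambda\}$. The synthetic related cost instances in [5, Subsection 5.1] have $\lambda=2$, so the guarantee for them improves from $3$ to $5/2$.

Neither constant in Theorem 4.1 can be lowered, as shown in [5, Proposition 4.2]. We include this fact for completeness; the proof above does not use it.

**Proposition 4.1.** *In each of the two regimes, there is an instance with $n=4$ and $k=1$ on which some run of Algorithm 1 attains the ratio in Theorem 4.1.*

*Proof.* See Appendix A. $\square$

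## 5 Discussion

The casework in the original analysis comes from treating coincident locations as different kinds of service. Identities (3) and (4) absorb all of these coincidences but one. The exception is $a=b$, which remains because hypothesis (2) excludes it. If $c\le w$, then (2) also holds for $a=b$, and Lemma 4.1 needs no case distinction within either regime.

The argument also isolates what is needed in other cost regimes. For nonnegative costs with zero diagonals, any bound $d_{ij}\le\alpha\rho$ valid under the hypothesis of Lemma 4.1 makes Algorithm 1 an $\alpha$-approximation. Remark 4.1 is one example. The argument does rely on sites being free, since Step 3 may open one for each client without a facility. It does not address the variant with a budget on sites proposed in [5].

## References

[1] R. Duan and S. Pettie, *Fast algorithms for (max, min)-matrix multiplication and bottleneck shortest paths*, in Proceedings of the Twentieth Annual ACM-SIAM Symposium on Discrete Algorithms, SIAM, 2009, pp. 384–391.

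[2] T. F. Gonzalez, *Clustering to minimize the maximum intercluster distance*, Theoretical Computer Science, 38 (1985), pp. 293–306.

[3] D. S. Hochbaum and D. B. Shmoys, *A unified approach to approximation algorithms for bottleneck problems*, Journal of the ACM, 33 (1986), pp. 533–550.

[4] J. R. Wilson, *Approximating k-center via farthest-first on δ-covers*, preprint, arXiv:2603.13184, (2026).

[5] C. Worrell, J. Lamperski, and L. Maillart, *Designing meet-in-the-middle service systems*, manuscript, Department of Industrial Engineering, University of Pittsburgh.

## A Proof of Proposition 4.1

Let $c_{ij}=|i-j|$ and $w_{ij}=|x_i-x_j|$ for $i,j\in[4]$. The choice $x=(1,2,3,4)$ gives equal metric costs. The choice $x=(1,2,3,6)$, which is the first instance in [5, Appendix A.5], gives related metric costs because $c\le w$. In both instances, $F=\{3\}$ and $M=\{2,4\}$ have cost $1$. All off-diagonal costs are at least $1$, so $\mathrm{OPT}=1$.

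Run Algorithm 1 with $p_1=1$. By (4), the cost of its output is at least $\min_{m}\max\{w_{4m},c_{m1}\}$. For $m=1,2,3,4$, these maxima are $3,2,2,3$ with equal costs and $5,4,3,3$ with related costs. The output therefore costs at least $2$ and $3$, respectively, matching Theorem 4.1. $\square$
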